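# Conical Projection Algorithms Without Compactness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence proofs for conical projection algorithms need a compact optimal set, since otherwise Karmarkar's potential can tend to $-\infty$ while the cost stands still. We ask whether the algorithms themselves need it.

We first give an algorithm that uses no lower bound, no artificial constraint and no centering hypothesis, and remembers nothing but the current point. An iteration takes one projection matrix and $O(\log n)$ products with it. From any strictly feasible $x^0$, until it stops with an optimal solution or a proof of unboundedness, it generates feasible points of decreasing cost with

$$c'x^k-c'\xi\le(c'x^0-c'\xi)\Big(1+\frac1n\sum_{j}\frac{\xi_j}{x^0_j}\Big)\exp\Big(-\frac{k}{120\sqrt n}\Big)$$

for every feasible $\xi$ cheaper than $x^0$. The result extends to proper cones with a logarithmically homogeneous self-concordant barrier.

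We then study Gonzaga's direction of strictly decreasing costs on linear programs with an unbounded optimal set, taking one step per projection matrix. With steps of length $1/(4n)$ it needs $O(n^2L)$ iterations. With the original exact line search and a non-negative normalizing vector, the costs converge linearly to the optimal value. In this last case we prove no polynomial bound.

**Keywords:** conical projection methods, linear programming, unbounded optimal sets, polynomial-time algorithms

## 1. Introduction

Karmarkar's algorithm [7] reduces a potential function, and a boundedness hypothesis converts this into a reduction of the cost. Gonzaga [5] studies three search directions on the cone generated by the feasible set. The first, $h^0$, is Karmarkar's, and is analysed for compact feasible sets. The second, $h^1$, is close to Anstreicher's [1]. It never increases the cost, and needs only a compact optimal set. The third, $h^2$, is introduced because $h^1$ may fail to improve the cost when the optimal set is unbounded.

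Yet the convergence theorem for $h^2$ again assumes a compact optimal set. Does $h^2$ work in the case that motivated it? More generally, how fast can a conical projection algorithm be when nothing is compact?

Without compactness there is no central path. This excludes the $O(\sqrt nL)$ projective methods of Shaw and Goldfarb [12] and Anstreicher [2], and the primal method of Renegar and Sondjaja [11], all of which start from a suitably centered point. Affine scaling converges without compactness (Tsuchiya and Muramatsu [15]), but that theorem gives no polynomial bound.

The usual remedy is to change the problem, by a bounding constraint or by the self-dual embedding of Ye, Todd and Mizuno [16]. These devices give $O(\sqrt nL)$ iterations, so that order is not new for linear programming as such. The first needs a bound on a solution, and the iterates of the second need not be feasible for the given problem.

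We shall obtain the same order on the unmodified problem, from an arbitrary interior point, by iterating a fixed map that decreases the cost. We know of no earlier method with these properties, even for compact problems. The constant in the bound depends only on how much a good solution exceeds the starting point, component by component.

The main tool is a family of merit functions, one for each feasible point, which the algorithm reduces simultaneously without evaluating any of them. Several of its ingredients are known. The simple behavior of $1/x$ along scaling trajectories was studied by Bayer and Lagarias [3]. Comparison with an arbitrary feasible point is standard for Bregman proximal methods [4]. Combinations of a cost direction and a centering direction are surveyed in [6]. Our treatment of exact line searches adapts the local potential argument of [15], [8].

Section 2 states the problem and defines the merit functions. Section 3 describes the new algorithm, and section 4 the directions of [5]. The convergence proofs are collected in section 5. All iteration counts refer to exact arithmetic.

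## 2. The Linear Programming Problem

We use the format of [5]:

$$\text{minimize } c'x\quad\text{subject to}\quad Ax=0,\quad a'x=1,\quad x\ge0, \tag{P}$$

with $x\in R^n$, $n\ge2$. Any problem in standard form can be written in this way with $a\ge0$, by adding a variable fixed at 1. We assume $a\ge0$ only in section 5.4.

Let $S$ be the feasible set and $v\ge-\infty$ the optimal value. A point $x\in S$ is *interior* if $x>0$, and an interior point $x^0$ is given. Norms are Euclidean, $e=(1,\dots,1)'$, and $y^{-1}$ has components $1/y_j$.

**Scaling and conical projection**

At an interior point $x$, let $X=\mathrm{diag}(x)$, let $P$ be the projection matrix onto $Null(AX)$, and set

$$a_p=PXa,\qquad c_p=PXc,\qquad d=c_p-(c'x)\,a_p .$$

The vector $-d$ is the steepest descent direction for the cost on the cone [5, section 5.4]. Since $Pe=e$, we have $e'a_p=1$ and $e'd=0$.

Given $\xi\in S$, define

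$$\Delta=c'x-c'\xi,\qquad \zeta=X^{-1}\xi,\qquad \psi=e'\zeta=\sum_j\xi_j/x_j .$$

As $\zeta\ge0$ and $P\zeta=\zeta$,

$$a_p'\zeta=1,\qquad d'\zeta=-\Delta,\qquad \|\zeta\|\le\psi. \tag{1}$$

In particular, if $d=0$ then every feasible point is optimal. A superscript $+$ will denote values at the next iterate.

**2.1 Lemma:** Let $y>0$ satisfy $AXy=0$ and $d'y<0$, and set $Y=a_p'y$. If $Y\le0$ then $v=-\infty$. If $Y>0$ then the conical projection $x^+=Xy/Y$ is interior, and

$$\Delta^+=\Delta+\frac{d'y}{Y},\qquad \psi^+=Y\,\zeta'y^{-1}. \tag{2}$$

*Proof:* If $Y\le0$, then $r=X(y-Ye)$ is positive, with $Ar=0$, $a'r=0$ and $c'r=d'y<0$. The second assertion follows by substitution. ∎

**The merit function**

For $\xi\in S$ define

$$\Phi_\xi(x)=\Delta\,(n+\psi)=(c'x-c'\xi)\Big(n+\sum_j\frac{\xi_j}{x_j}\Big).$$

When $\Delta\ge0$ we have $\Delta\le\Phi_\xi(x)/n$. Thus a small merit implies a small cost, however large the components of $x$ may be.

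## 3. The algorithm

**The search direction**

Assume $d\ne0$, and let $\hat d=d/\|d\|$ and $\hat a=a_p/\|a_p\|$. These vectors are linearly independent, because $e'd=0\ne e'a_p$. We shall move against their bisector

$$b=\frac{\hat d+\hat a}{m},\qquad m=\|\hat d+\hat a\|. \tag{3}$$

Like the directions in [5], $b$ is proportional to $c_p-za_p$ for some $z$. Here $z=c'x-\|d\|/\|a_p\|$, which need not be a lower bound for $v$.

**3.1 Lemma:** $\hat d'b=\hat a'b=m/2$, and $b=\tau d+\beta a_p$ with $\tau,\beta>0$ and

$$\tau\,d'b=\frac12,\qquad \beta\le\sqrt n,\qquad a_p'b\ge\frac1{2\sqrt n}.$$

*Proof:* The first assertion follows from $m^2=2(1+\hat d'\hat a)$. The coefficients are $\tau=1/(m\|d\|)$ and $\beta=1/(m\|a_p\|)$, so $\tau d'b=\beta a_p'b=1/2$. Finally $\beta=e'b\le\sqrt n$. ∎

**The master algorithm**

There are two versions, which differ in the step length $\lambda$ and the number $I$ of internal iterations:

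- *plain:* $\lambda=1/(5\sqrt n)$ and $I=0$;
- *corrected:* $\lambda=1/20$ and $I=\lceil(\log_2n)/6\rceil$.

**3.2 Algorithm:** Given an interior point $x^0$, repeat for $k=0,1,\dots$

1. (scaling and projection) Calculate $P$, $a_p$ and $d$ at $x^k$. If $d=0$, stop: $x^k$ is optimal.
2. (direction) Calculate $b$ by (3).
3. (internal algorithm) Obtain $y$ from algorithm 3.3.
4. (conical projection) If $a_p'y\le0$, stop: $v=-\infty$. Otherwise set $x^{k+1}:=Xy/a_p'y$.

**The internal algorithm**

Let $R(y)=y^{-1}+y-2e$, the error made in linearizing $y^{-1}$ at $e$.

**3.3 Algorithm:**

1. If $d'a_p\ge0$, set $Q:=P$. Otherwise let $Q$ be $P$ minus the projection matrix onto the plane spanned by $d$ and $a_p$.
2. Set $y^0:=e-\lambda b$.
3. For $i=0,\dots,I-1$, set $y^{i+1}:=y^0+QR(y^i)$.
4. Return $y:=y^I$.

Step 3 is steepest descent with unit steps for $(e+\lambda b)'y-\sum_j\log y_j$ on $y^0+Range(Q)$. It needs no new factorization.

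## 4. Descent directions for the potential function

We now recall the directions of [5]. Let $u\le v$ be a lower bound, let $x$ be interior and not optimal, and set $w=c'x-u>0$. The potential function and its projected gradient at $e$ are

$$g(y)=n\log\big((d+wa_p)'y\big)-\sum_j\log y_j,\qquad \gamma=n\Big(a_p+\frac dw\Big)-e .$$

Then $h^0=-\gamma$, and $h^1$ is the projection of $h^0$ onto the half-space $d'h\le0$. The bound $u$ is raised only when $c_p-ua_p>0$ [5, algorithm 3.4].

Suppose that the optimal set is unbounded. Scaling one of its recession directions gives a vector $\rho$ with

$$\rho\ge0,\qquad\rho\ne0,\qquad a_p'\rho=c_p'\rho=d'\rho=0. \tag{4}$$

Hence the bound is never raised. The following example shows the resulting failure, which [5] anticipates for $h^1$.

**4.1 Example:** Minimize $x_2$ subject to $x_3-x_4=0$, $x_1=1$, $x\ge0$, with $u=-1$. At $x=(1,1,t,t)'$ we find $d=(-1,1,0,0)'$ and $h^0=h^1=(-1,-1,1,1)'$. For every admissible step length the next point has the same form. The cost remains 1, whereas $v=0$.

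**Strictly decreasing costs**

We write $h^2=-b$, normalized by $\|b\|=1$.

**4.2 Direction** ([5, 5.4.1]): If $\gamma'\hat d\ge1/2$, set $b:=\hat d$. Otherwise set $b:=(\gamma+\sigma d)/\|\gamma+\sigma d\|$, where $\sigma>0$ is the largest number for which $\gamma'b\ge1/2$.

**4.3 Lemma:** If the optimal set is unbounded, then direction 4.2 is well defined, $e'b=0$, and $\gamma'b\ge1/2$, with equality in the second case. Moreover

$$b=\tau d+\beta\Big(a_p-\frac en\Big),\qquad \tau>0,\quad 0\le\beta\le n,\quad \tau\,d'b\ge\frac12 .$$

*Proof:* Both $d$ and $\gamma$ are orthogonal to $e$. In the first case take $\tau=1/\|d\|$ and $\beta=0$.

In the second case let $m=\|\gamma+\sigma d\|$. By (4), $\rho'(\gamma+\sigma d)=-e'\rho\le-\|\rho\|$, so $m\ge1$ for every $\sigma$. Thus $\gamma'b$ is continuous in $\sigma$, is at least 1 at $\sigma=0$, and tends to $\gamma'\hat d<1/2$ as $\sigma\to\infty$. The largest admissible $\sigma$ therefore exists and gives $\gamma'b=1/2$.

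The coefficients are $\beta=n/m$ and $\tau=(\sigma+n/w)/m$. From $b'b=1$ we get $(\sigma/m)\,d'b=1-1/(2m)\ge1/2$, and hence $\tau d'b\ge1/2$. ∎

## 5. Convergence of the algorithms

Sections 5.1 and 5.2 treat algorithm 3.2, first over one iteration and then globally. Sections 5.3 and 5.4 treat direction 4.2.

### 5.1. Variation of the merit function in one iteration

Let $b,\tau,\beta$ be as in lemma 3.1, and set $\mu=\lambda/\sqrt n$.

**5.1.1 Lemma:** In both versions, algorithm 3.3 returns $y>0$ with $AXy=0$ and

$$a_p'y\le1-0.9\lambda\,a_p'b,\qquad d'y\le-0.9\lambda\,d'b. \tag{5}$$

For every $\xi\in S$ with $\Delta>0$,

$$\zeta'y^{-1}\le(1+\mu/4)\psi+1.1\lambda\beta-0.9\lambda\tau\Delta. \tag{6}$$

*Proof:* We have $R(e)=0$, and for $\|y-e\|\le t<1$ the derivative satisfies

$$\|DR(y)\|\le(1-t)^{-2}-1,\qquad\text{whence}\qquad\|R(y)\|\le\frac{t^2}{1-t}. \tag{7}$$

Write $y=e-\lambda b+\eta$, with $\eta\in Range(Q)\subset Null(AX)$. Then $y^{-1}=e+\lambda b+R(y)-\eta$, and (1) gives

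$$\zeta'y^{-1}=\psi+\lambda(\beta-\tau\Delta)+\zeta'(R(y)-\eta). \tag{8}$$

In the plain version $\eta=0$, so (5) holds. Also $\|R(y)\|\le\lambda^2/(1-\lambda)\le\mu/4$, and (6) follows from $\|\zeta\|\le\psi$.

Consider the corrected version. On the ball $\|y-e\|\le1/18$, (7) shows that $\|R\|\le1/306$ and that $R$ has Lipschitz constant $35/289<1/8$. Since $1/20+1/306<1/18$, all the $y^i$ lie in this ball. Thus $y>0$ and $\|\eta\|\le1/306$. Continuing the recursion for one more step,

$$\|QR(y)-\eta\|=\|y^{I+1}-y^I\|\le\frac{8^{-I}}{306}\le\frac1{306\sqrt n}\le\frac\mu4 .$$

As $P\zeta=\zeta$, the last term of (8) is therefore at most $\mu\psi/4+\zeta'(P-Q)R(y)$. Let $\varphi$ be the angle between $d$ and $a_p$, so that $m=2\cos(\varphi/2)$, and note that $\sqrt2/306<0.1\lambda$.

*Case $\varphi\le\pi/2$.* Here $Q=P$, which proves (6). Since $\hat a'b=m/2\ge1/\sqrt2$,

$$|a_p'\eta|\le\|a_p\|/306\le0.1\lambda\,a_p'b .$$

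In the same way $|d'\eta|\le0.1\lambda\,d'b$, and (5) follows.

*Case $\varphi>\pi/2$.* Here $a_p'\eta=d'\eta=0$, which proves (5). Write $(P-Q)R(y)=\alpha_1\hat d+\alpha_2\hat a$. This vector has norm at least $|\alpha_i|\sin\varphi$, and $\sin\varphi=m\sin(\varphi/2)\ge m/\sqrt2$. Hence $|\alpha_i|\le0.1\lambda/m$, and by (1)

$$\zeta'(P-Q)R(y)\le\frac{0.1\lambda}{m}\Big(\frac{\Delta}{\|d\|}+\frac1{\|a_p\|}\Big)=0.1\lambda(\tau\Delta+\beta).$$

This proves (6). ∎

By (5) and lemma 2.1, the stopping rule in step 4 is correct, and every completed iteration strictly decreases the cost.

**5.1.2 Theorem:** In every completed iteration of algorithm 3.2, and for every $\xi\in S$ with $c'\xi<c'x$,

$$\Phi_\xi(x^+)\le\exp(-\mu/6)\,\Phi_\xi(x).$$

*Proof:* We may assume $\Delta^+>0$. By (5) and lemma 3.1, $0<Y\le q:=1-0.45\mu$. Set

$$t=\frac{0.9\lambda\,d'b}{q\Delta}>0 .$$

By (2) and (5), $\Delta^+\le(1-t)\Delta$. Since $\tau d'b=1/2$ and $\lambda^2=n\mu^2$, we have $0.9q\lambda\tau\Delta=0.405\,n\mu^2/t$. Also $\lambda\beta\le n\mu$ and $q(1+\mu/4)\le1-0.2\mu$. Now (2) and (6) give

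$$\psi^+\le q\,\zeta'y^{-1}\le(1-0.2\mu)\psi+n\Big(1.1\mu-\frac{0.405\mu^2}{t}\Big).$$

Thus a small relative gain $t$ in the cost forces a large decrease of $\psi$.

Let $\omega=n/(n+\psi)\in(0,1]$. Using $\log(1+s)\le s$ and $t\ge\omega t$,

$$\log\frac{\Phi_\xi(x^+)}{\Phi_\xi(x)}\le-0.2\mu(1-\omega)+\omega\Big(1.1\mu-t-\frac{0.405\mu^2}{t}\Big).$$

Finally $t+0.405\mu^2/t\ge2\sqrt{0.405}\,\mu>1.27\mu$. The right-hand side is therefore at most $-0.17\mu<-\mu/6$. ∎

### 5.2. Linear and polynomial convergence

**5.2.1 Theorem:** Let $x^0$ be any interior point of (P). For every $\xi\in S$ with $c'\xi<c'x^0$, the iterates of algorithm 3.2 satisfy

$$c'x^k-c'\xi\le(c'x^0-c'\xi)\Big(1+\frac1n\sum_j\frac{\xi_j}{x_j^0}\Big)\exp(-k/T),$$

where $T=30n$ for the plain version and $T=120\sqrt n$ for the corrected version. If the algorithm does not stop, then $c'x^k\to v$.

*Proof:* If $c'x^k\le c'\xi$ there is nothing to prove. Otherwise, by monotonicity, theorem 5.1.2 applies to each of the first $k$ iterations, with $\mu/6=1/T$. The bound follows from $c'x^k-c'\xi\le\Phi_\xi(x^k)/n$. It implies $\lim c'x^k\le c'\xi$ for every $\xi\in S$. ∎

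**Polynomial convergence**

Suppose that $v$ is finite, and that the data and $x^0$ are rational with total length $L$. For an optimal vertex $\xi$, both factors in front of the exponential are at most $2^{O(L)}$. The precision $2^{-O(L)}$ needed for rounding to an optimal vertex is then reached after $O(nL)$ plain iterations or $O(\sqrt nL)$ corrected iterations.

**5.2.2 Remark:** For methods whose steps satisfy $\|y-e\|\le1/2$, the corrected bound has the best possible order, in both the precision and the starting point. This follows from a distance argument of the type used in [10].

Let $n=2p$, and minimize $x_1+\dots+x_p$ on the cube $x_i+x_{p+i}=1$, $x\ge0$. Start at $x^0_{p+i}=1/M$, with $M\ge2$, and let $\varepsilon\le1/8$. Theorem 5.2.1 gives $c'x^k\le\varepsilon c'x^0$ as soon as $k\ge120\sqrt n\log((1+M/2)/\varepsilon)$.

Conversely, at such a point at least half of $x_1,\dots,x_p$ are at most $2\varepsilon$. For these indices $\log(x_i/x_{p+i})$ has decreased by at least $\log((M-1)/(3\varepsilon))$. One step changes the vector of these logarithms by at most $\sqrt2$ in norm. Hence $k\ge\sqrt{n/8}\,\log((M-1)/(3\varepsilon))$.

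**Other cones**

Replace $x\ge0$ by $x\in K$, where $K$ is a closed pointed convex cone with interior, and let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Read $\nu$ for $n$, let $y>0$ mean $Xy\in\operatorname{int}K$, and set

$$X=\nabla^2F(x)^{-1/2},\qquad e=X^{-1}x,\qquad y^{-1}=-X\nabla F(Xy).$$

**5.2.3 Corollary:** For any feasible $x^0\in\operatorname{int}K$, theorem 5.2.1 holds with $\nu$ in place of $n$ and $-\nabla F(x^0)'\xi$ in place of $\sum_j\xi_j/x^0_j$. The infimum $v$ need not be attained.

*Proof:* We use the following facts from [9, chapter 2].

(a) $\nabla^2F(x)x=-\nabla F(x)$, $x'\nabla^2F(x)x=\nu$, and $\nabla F(tx)=\nabla F(x)/t$ for $t>0$.

(b) $\|X^{-1}\xi\|\le-\nabla F(x)'\xi$ for $\xi\in K$.

(c) If $\|y-e\|\le t<1$, then $Xy\in\operatorname{int}K$, and the eigenvalues of $X\nabla^2F(Xy)X$ lie between $(1-t)^2$ and $(1-t)^{-2}$.

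Facts (a) and (b) give $\|e\|^2=\nu$, $R(e)=0$, $\psi=e'\zeta=-\nabla F(x)'\xi$, relations (1) and lemma 2.1. Fact (c) gives (7) and the positivity of the internal iterates. The proofs of 3.1, 5.1.1, 5.1.2 and 5.2.1 use no other property of the orthant. ∎

### 5.3. The direction $h^2$ with short steps

From here on we return to (P), and $b,\tau,\beta$ are those of lemma 4.3. An iteration takes one step $y=e-\lambda b$, followed by the conical projection. Since $d'b>0$ and $v$ is finite, lemma 2.1 shows that $Y>0$ and that the cost strictly decreases. We shall use the identity

$$a_p'b=\frac{\gamma'b}{n}-\frac{d'b}{w}. \tag{9}$$

**5.3.1 Theorem:** Suppose that the optimal set is unbounded, and use direction 4.2 with any lower bounds $u\le v$ and with $\lambda=1/(4n)$. For every optimal $\xi$,

$$c'x^k-v\le(c'x^0-v)\Big(1+\frac1{4n^2}\sum_j\frac{\xi_j}{x^0_j}\Big)\exp\Big(-\frac k{20n^2}\Big).$$

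Thus $O(n^2L)$ iterations suffice, in the sense of section 5.2.

*Proof:* We show that $\Delta(4n^2+\psi)$ contracts. Note that $\lambda\le1/8$ and $4n^2\lambda^2=1/4$. Set $t=\lambda d'b/\Delta>0$.

From (9) and $w\ge\Delta$ we get $Y\le1-2\lambda^2+t$. Since $\Delta^+=\Delta(1-t/Y)$,

$$Y\Delta^+\le(1-2\lambda^2)\Delta,\qquad \Delta^+\le\frac{\Delta}{1+t}.$$

Next, $1/y_j\le1+\lambda b_j+\frac87\lambda^2$. By (1) and lemma 4.3, $\zeta'b\le n-\tau\Delta$ and $\lambda\tau\Delta\ge\lambda^2/(2t)$. Therefore

$$\zeta'y^{-1}\le\Big(1+\frac87\lambda^2\Big)\psi+\frac14-\frac{\lambda^2}{2t}.$$

Write $t=\lambda^2p$. Combining these estimates with (2),

$$\frac{\Delta^+(4n^2+\psi^+)}{\Delta}\le\Big(1-\frac67\lambda^2\Big)\psi+4n^2-\frac E4,$$

where

$$E=\frac p{1+\lambda^2p}+(1-2\lambda^2)\Big(\frac2p-1\Big).$$

If $p\ge2$, then $E\ge2/(1+2\lambda^2)-1>6/7$. If $p<2$, then

$$E\ge(1-2\lambda^2)(p+2/p-1)\ge\tfrac{31}{32}(2\sqrt2-1)>6/7 .$$

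Hence $E/4\ge\frac67\lambda^2\cdot4n^2$. The contraction factor is at most $1-\frac67\lambda^2\le\exp(-1/(20n^2))$, and the bound follows as in theorem 5.2.1. ∎

### 5.4. The direction $h^2$ with exact line search

Now let $\lambda$ minimize $g(e-\lambda b)$, as in [5]. Since $e'b=0$, the search takes place on a bounded segment. If $(d+wa_p)'y$ vanishes at its endpoint, then $wY=-d'y>0$ there. The conical projection of the endpoint has cost $u$, so it is optimal and we stop. Otherwise $g\to+\infty$ at the endpoint, and a minimizer exists.

These steps are too long for the preceding proof. The next lemma shows that the threshold $1/2$ in direction 4.2 nevertheless keeps them within the range covered by the argument of [15].

**5.4.1 Lemma:** A minimizer $y=e-\lambda b$ satisfies $1/3\le\lambda\le\|y\|\le n$. If $\gamma'b=1/2$, then $\max_jy_j<2.8\min_jy_j$.

*Proof:* The upper bounds follow from $y>0$ and $e'y=n$. Let $H=1-\lambda\gamma'b/n$, so that $(d+wa_p)'y=wH$ and $0<H<1$. Stationarity and $e'b=0$ give

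$$\lambda\sum_j\frac{b_j^2}{y_j}=\sum_j\frac{b_j}{y_j}=\frac{\gamma'b}{H}\ge\frac12 .$$

For $\lambda<1/3$ the left side would be at most $\lambda/(1-\lambda)<1/2$. Hence $\lambda\ge1/3$.

The same equation gives $\sum_j1/y_j=n+\lambda\gamma'b/H=n/H$, so $H$ is the harmonic mean of the $y_j$. If $\gamma'b=1/2$, it follows that

$$\sum_j\frac{(y_j-H)^2}{y_j}=n-nH=\frac12\|y-e\|\le\frac12\|y-He\|.$$

Put $t=y/H$, $\ell=\|t-e\|$ and $B=1-\min_jt_j\ge0$. Suppose that $\max t_j\ge2.8\min t_j$. Then

$$\frac\ell2\ge\sum_j\frac{(t_j-1)^2}{t_j}\ge\frac{\ell^2+1.8B^2}{\max t_j}\ge\frac{\ell^2+1.8B^2}{1+\ell}.$$

Thus $3.6B^2\le\ell-\ell^2$, which forces $\ell\le1$ and $B<0.27$. But then $\max t_j/\min t_j\le2/0.73<2.8$, a contradiction. ∎

We also need two known bounds on scaled projections; see Stewart [13] for the first, and Tseng and Luo [14] or [8] for the second. A short proof is included.

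**5.4.2 Lemma:** Given $A$ and $q\in R^n$, there is a constant $\kappa$ such that, for all $x>0$, the vector $q_p=PXq$ satisfies $\|X^{-1}q_p\|\le\kappa$ and $\|Xq_p\|\le\kappa\|q_p\|^2$.

*Proof:* Every vector of a subspace is a sum of vectors of minimal support in that subspace which agree with it in sign. Up to scaling, there are finitely many vectors of minimal support.

Let $f=X^{-1}q_p$, and decompose $(f,1)$ in the subspace $\{(z,t)\mid z-tq\in Range(A')\}$. A term $(z,0)$ would satisfy $z'X^2f>0$ with $z\in Range(A')$ and $X^2f\in Null(A)$, which is impossible. So $f$ is a convex combination of vectors from a fixed finite set.

Now decompose $Xq_p$ in $Null(A)$. Each term $z$ has $q'z=q_p'X^{-1}z>0$, so $\|z\|\le\kappa q'z$ by finiteness. Summing gives $\|Xq_p\|\le\kappa q'Xq_p=\kappa\|q_p\|^2$. ∎

**5.4.3 Theorem:** Suppose that $a\ge0$ and that the optimal set is unbounded. Use direction 4.2 with any lower bounds $u\le v$ and one exact line search per iteration. Then either the method stops at an optimal solution, or $c'x^k\to v$ and, for all large $k$,

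$$c'x^{k+1}-v\le(1-\delta)(c'x^k-v),\qquad \delta=\frac1{6n^{3/2}(n+1)} .$$

*Proof:* Assume that the sequence is infinite, and let $\bar v=\lim c'x^k\ge v$. We omit the index $k$, and in this proof write

$$\Delta=c'x-\bar v>0,\qquad s=PX(c-\bar va)=d+\Delta a_p .$$

Constants in $O(\cdot)$ do not depend on $k$.

*Step 1: $\Delta$ decreases geometrically.* Since $a\ge0$,

$$\|a_p-e/n\|\le\|a_p\|\le\|Xa\|\le1 .$$

Lemma 4.3 then gives $1/2\le\tau\|d\|\le n+1$, and so $d'b\ge\|d\|/(2n+2)$. By lemma 5.4.1, $\lambda\ge1/3$ and $Y\le n$. Consequently

$$\Delta-\Delta^+=\frac{\lambda d'b}{Y}\ge\frac{\|d\|}{6n(n+1)} .$$

In particular $\|d\|$ and $\|s\|$ are $O(\Delta)$. Lemma 5.4.2 yields

$$x_j|s_j|=O(\Delta^2),\qquad a_p's=a'Xs=O(\Delta^2),\qquad (a_p)_j=O(x_j). \tag{10}$$

As $e's=\Delta$ and $e'a_p=1$, for large $k$ we have

$$\|d\|^2=\|s-\Delta a_p\|^2\ge2\Delta^2/n-O(\Delta^3)\ge\Delta^2/n .$$

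Hence $\Delta^+\le(1-\delta)\Delta$.

It remains to prove that $\bar v=v$. Suppose that $\bar v>v$, so that $w\ge\bar v-v>0$, and take $k$ large.

*Step 2: the form of the step.* By (10), $\gamma'd=-n\Delta\|a_p\|^2+O(\Delta^2)$, which is negative since $n\|a_p\|^2\ge1$. The second case of 4.2 therefore applies, and $\gamma'b=1/2$. By (9), $a_p'b=1/(2n)-O(\Delta)>0$, so $Y<1$.

Let $t=s/\Delta$. This vector is bounded, and $e't=1$. By lemma 4.3,

$$\tilde y:=\frac{y}{1+\lambda\beta/n}=e-\alpha t-\tilde\alpha a_p,\qquad \alpha=\frac{\lambda\tau\Delta}{1+\lambda\beta/n},\quad \tilde\alpha=\frac{\lambda(\beta-\tau\Delta)}{1+\lambda\beta/n}.$$

By step 1 both coefficients are bounded, and $\alpha$ is bounded away from zero. By (4), $\rho'\tilde y=\rho'e$, so some component of $\tilde y$ is at least 1. Lemma 5.4.1 then gives $\tilde y_j>1/2.8$ for all $j$.

Define $\pi_j=x_j/\Delta$. Since $\Delta^+=s'y/Y$,

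$$\pi_j^+=\pi_j\frac{\tilde y_j}{\theta},\qquad \theta=t'\tilde y=\frac{Y\Delta^+}{(1+\lambda\beta/n)\Delta}\in(0,1-\delta]. \tag{11}$$

*Step 3: each $\pi_j$ is bounded or grows geometrically.* By (10), $t_j=O(1/\pi_j)$, and so $\tilde y_j\ge1-O(1/\pi_j)-O(x_j)$. Thus there are constants $M,\varepsilon>0$ such that

$$\pi_j\ge M\ \text{ and }\ x_j\le\varepsilon\quad\Longrightarrow\quad\pi_j^+\ge(1-\delta)^{-1/2}\pi_j .$$

If instead $x_j>\varepsilon$, then $\pi_j^+\ge\varepsilon/(2.8\Delta)$, and this lower bound grows by a factor of at least $(1-\delta)^{-1}$ per iteration.

Suppose that $\pi_j$ is unbounded, and choose a sufficiently late $k_0$ at which $\pi_j\ge M$. Induction gives $\pi_j\ge M(1-\delta)^{-(k-k_0)/2}$ for all $k\ge k_0$.

Let $N$ be the set of indices for which $\pi_j$ is bounded. We have shown that

$$\varepsilon_k:=\Delta+\sum_{j\notin N}1/\pi_j$$

is summable. Since $\sum_{j\in N}t_j=1+O(\varepsilon_k)$, the set $N$ is not empty.

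*Step 4: a local potential.* For $j\in N$ define

$$\bar t_j=\frac{t_j}{\sum_{i\in N}t_i},\qquad \bar y_j=1-\alpha\bar t_j,\qquad \bar\theta=1-\alpha\|\bar t\|^2,\qquad V=|N|\,\|\bar t\|^2-1 .$$

The quantity $V=|N|\sum_{j\in N}(\bar t_j-1/|N|)^2$ is non-negative and bounded. For $j\in N$ we have $x_j=O(\Delta)$. Hence (10) gives $\tilde y_j=\bar y_j+O(\varepsilon_k)$ and $\theta=\bar\theta+O(\varepsilon_k)$.

We claim that for some constant $\kappa_1>0$,

$$\sum_{j\in N}\log\frac{\tilde y_j}{\theta}\ge\kappa_1V-O(\varepsilon_k). \tag{12}$$

If $\theta\le1/3$, each term is at least $\log(3/2.8)>0$, and the claim holds. Otherwise we may replace $\tilde y_j,\theta$ by $\bar y_j,\bar\theta$ with an error $O(\varepsilon_k)$. For large $k$ we have $\bar y_j\ge0.35$ and $1/4\le\bar\theta<1$. Set

$$z_j=\frac{\bar y_j}{\bar\theta}-1=\frac{\alpha(\|\bar t\|^2-\bar t_j)}{\bar\theta}.$$

Direct summation gives

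$$Z:=\sum_{j\in N}z_j=\frac{\alpha V}{\bar\theta},\qquad \sum_{j\in N}z_j^2=\frac{1-\bar\theta}{\bar\theta}\,Z .$$

If $\bar\theta\le0.35$, then all $z_j\ge0$, and $\sum\log(1+z_j)\ge\log(1+Z)$. If $\bar\theta>0.35$, then $\min(1,1+z_j)\ge0.35/\bar\theta$, so $\log(1+z_j)\ge z_j-\bar\theta z_j^2/0.7$. Summing,

$$\sum_{j\in N}\log(1+z_j)\ge Z\Big(1-\frac{1-\bar\theta}{0.7}\Big)\ge\frac Z{14}.$$

In both cases (12) follows, because $Z$ is bounded and $Z\ge\alpha V$.

By (11), the left side of (12) is the increment of $\sum_{j\in N}\log\pi_j$, a sequence which is bounded above. Hence $V\to0$, and $s_j>0$ for all $j\in N$ and all large $k$. For an optimal $\xi$, (10) now gives

$$v-\bar v=s'X^{-1}\xi\ge-\sum_{j\notin N}\xi_j\frac{|s_j|}{x_j}\ge-\sum_{j\notin N}O(\pi_j^{-2})\longrightarrow0 .$$

This contradicts $\bar v>v$. ∎

## 6. Conclusions

Compactness enters the classical theory when a small potential is converted into a small cost. The functions $\Phi_\xi$ make this conversion without it. The consequences are the following.

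(i) The directions $h^0$ and $h^1$, with the lower bound rule of [5], can fail when the optimal set is unbounded.

(ii) The direction $h^2$ succeeds in that case, with one step per projection matrix. It is polynomial with steps of length $1/(4n)$, and for $a\ge0$ it converges linearly with the original line search.

(iii) The bisector of $d$ and $a_p$ makes lower bounds unnecessary. One straight step per projection matrix recovers Karmarkar's $O(nL)$ bound with no compactness hypothesis.

(iv) A logarithmic number of internal iterations reduces this to $O(\sqrt nL)$ projection matrices, from any interior point. The underlying estimate also holds on the cones of corollary 5.2.3, including semidefinite programs whose infimum is not attained.

One question remains open. Theorem 5.4.3 does not bound the number of iterations that precede the linear rate, and we do not know whether $h^2$ with exact line searches is polynomial when the optimal set is unbounded.
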